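\documentclass[draftcls,onecolumn]{IEEEtran}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Rows}{\mathcal{R}}
\newcommand{\Cols}{\mathcal{C}}
\newcommand{\Idem}{\mathcal{Z}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\mtr}{\overline{\operatorname{tr}}\,}
\newcommand{\law}{\operatorname{law}}
\newcommand{\op}{\mathrm{op}}

\begin{document}

\title{Only Two Moments Survive in the Szeg\"o Formula for Periodic Doubly--Dispersive Gaussian Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study time--continuous Gaussian channels that are smooth, periodic in time, and of finite delay and Doppler spread. Time--frequency water--filling replaces the spectral distribution of the correlation operator by the value distribution of its Weyl symbol. The two distributions always have the same first and second moments. We prove that, when the size of the spread is unrestricted, there is no further relation: any two bounded, integrable gain profiles which agree in these moments can be approximated simultaneously, one by the spectrum and the other by the symbol. Hence the Szeg\"o formula holds throughout this class only for test functions that are quadratic on the positive axis, even if it is weakened to an inequality. The capacity and its water--filling prediction can approach the capacity curves of any two such profiles, with no condition on the moments. In particular, Jung's capacity formula for periodic channels fails for the Weyl symbol by an unbounded factor in both directions. The key step is a theorem on the Boolean cube which prescribes, to any accuracy, the laws of a function and of its convolution with a quadratic bent function.
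\end{abstract}

\section{Introduction}
The capacity of a time--invariant Gaussian channel under an average power constraint is obtained by water--filling on its gain profile. Holsinger and Gallager \cite{Holsinger,Gallager} proved this by restricting the input to an interval of length $\alpha$, diagonalizing the restricted channel, and letting $\alpha\to\infty$ with the Kac--Murdock--Szeg\"o theorem \cite{KMS}. For a real function $g\in L_1\cap L_2$ on a measure space and a power $S>0$, we write the water--filling value as
\begin{equation}
 C(g;S):=\sup\Big\{\int\log(1+y\,g_+)\ :\ y\geq0,\ \int y\leq S\Big\}.
 \label{eq:wf}
\end{equation}
It depends only on the distribution of the values of $g$.

For a time--varying channel $H$, the natural candidate for $g$ is a symbol $\sigma(x,\omega)$ of the correlation operator $L=H^*H$, a function of time and frequency. This choice has been justified for channels of small delay--Doppler spread. Farrell and Strohmer \cite{FS} approximate eigenvalues by samples of the Weyl symbol, with an error governed by the decay of the spreading function. Hammerich \cite{Hammerich} proves a Szeg\"o theorem and a water--filling theorem in the limit in which the symbol is dilated in both variables. Jung \cite{Jung11,Jung18} went further. For smooth periodic symbols with finite delay, and with no assumption of small spread, Theorem~1 of \cite{Jung18} states that the Holsinger--Gallager limit $I_H(S)$ equals $C(\sigma;S)$. Underlying this is the Szeg\"o formula
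\begin{equation}
 \lim_{\alpha\to\infty}\frac1\alpha\tr f(PLP)=\frac1T\int_0^T\!\!\int_\R f(\sigma(x,\omega))\,d\omega\,dx ,
 \label{eq:szego}
\end{equation}
where $P$ is the restriction to $[0,\alpha]$ and $T$ is the period.

In \cite{Jung18} the Kohn--Nirenberg symbol is assumed to be real, and the Weyl symbol is proposed as the way to remove this assumption. We will see that a periodic correlation operator with a real Kohn--Nirenberg symbol is time--invariant. For time--varying correlation operators the question therefore concerns the Weyl symbol. Then \eqref{eq:szego} holds for $f(t)=t$ by the trace rule, and for $f(t)=t^2$ by the unitarity of the Weyl correspondence \cite{Pool}.

Beyond these two identities the Weyl correspondence is known to behave badly. Daubechies \cite{Daubechies} gave bounded symbols with unbounded operators, and Simon \cite{Simon} showed that no $L_p$--norm of the symbol with $p>2$ controls the operator norm. These are the closest earlier results known to us. They rule out particular norm estimates, but they do not say which spectral distributions are compatible with a given symbol distribution. For instance, can the symbol be close to an indicator function while the spectrum is concentrated at two prescribed positive levels, one on each side of $1$? We determine the closure of the set of compatible pairs, within the bounded integrable profiles.

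\subsection{Main Results}
Let $\A_T$ be the class of channels whose impulse response is a trigonometric polynomial of period $T$ in time and is smooth and compactly supported in the delay. Put $\A=\bigcup_T\A_T$. The symbols of these channels meet all the smoothness, decay and Besov conditions of \cite{Jung18}.

For $H\in\A_T$, the left side of \eqref{eq:szego} equals $\int f(\lambda_L)$, where $\lambda_L\geq0$ is the band function of $L$ (Lemma~\ref{lem:floquet}). We regard the Weyl symbol $\sigma_L$ and the Kohn--Nirenberg symbol $\kappa_L$ as functions on $[0,T]\times\R$ with the measure $dx\,d\omega/T$. A \emph{test function} is a continuous $f$ with $|f(t)|\leq c(|t|+|t|^2)$. For functions in $L_1\cap L_2$ on possibly different measure spaces, $g_j\Rightarrow g$ means that $\int f(g_j)\to\int f(g)$ for every test function on $\mathbb C$.

\begin{theorem}\label{thm:main}
Let $a,b\in L_1(\R)\cap L_\infty(\R)$ be real, with $a\geq0$. There are channels $H_j\in\A$ whose correlation operators $L_j=H_j^*H_j$ satisfy
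\[
 \lambda_{L_j}\Rightarrow a\qquad\text{and}\qquad\sigma_{L_j}\Rightarrow b
\]
if and only if
\begin{equation}
 \int a=\int b\qquad\text{and}\qquad\int a^2=\int b^2 .
 \label{eq:moments}
\end{equation}
In that case one can also arrange that $\lVert L_j\rVert_\op\leq\lVert a\rVert_\infty$ and $\kappa_{L_j}\Rightarrow b$.
\end{theorem}

By the last assertion, it does not help to use the real part of the Kohn--Nirenberg symbol instead. The theorem has the following consequences.

\begin{corollary}\label{cor:main}
\begin{enumerate}
\item[(i)] Let $f$ be a real test function. Suppose that \eqref{eq:szego}, with $\sigma=\sigma_L$ and with ``$\geq$'' in place of ``$=$'', holds for all $H\in\A_1$. Then $f(t)=c_1t+c_2t^2$ for $t\geq0$. The same is true for ``$\leq$''.
\item[(ii)] For arbitrary nonnegative $a,b\in L_1(\R)\cap L_\infty(\R)$ there are $H_j\in\A$ such that, for every $S>0$,
\[
 I_{H_j}(S)\to C(a;S)\qquad\text{and}\qquad C(\sigma_{L_j};S)\to C(b;S).
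\]
Moreover, the ratio $C(\sigma_L;S)/I_H(S)$ has infimum $0$ and supremum $\infty$ over $0\neq H\in\A_1$ and $S>0$.
\end{enumerate}
\end{corollary}

Part (i) shows that the Berezin--Lieb inequalities \cite{Berezin,Lieb} have no analogue for the Weyl symbol beyond the two identities. The periods and spreads of our channels are finite but are not bounded along the sequences, so there is no conflict with \cite{FS,Hammerich}. In part (ii) the operator norms need not stay bounded unless \eqref{eq:moments} holds. The operators $L_j$ are always positive. If $b\geq0$ in Theorem~\ref{thm:main}, the negative parts of their symbols tend to zero in $L_1\cap L_2$, but we do not claim that they vanish.

Section~\ref{sec:model} describes the channel model and states a finite problem on the Boolean cube. Section~\ref{sec:construction} solves that problem in four steps, transfers the solution to periodic channels, and proves the results above. It also treats water--filling on $|\sigma_H|^2$ and single trace--class operators.

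\section{System Model and Problem Statement}\label{sec:model}
We write $e(t)=\exp(2\pi it)$ and $\T=\R/\Z$. The indicator of a set $E$ is $\chi_E$, and $g(D)$ is the Fourier multiplier with symbol $g$. Finite groups and tori carry the uniform probability measure, and $\law(u)$ is the law of a function $u$ on such a space.

The quadratic Wasserstein distance $d_W$ between two laws on $\R$ is the least $L_2$--distance between random variables with these laws. Convergence in $d_W$ is equivalent to weak convergence together with convergence of the second moments. It implies convergence of the integrals of all test functions.

The relation $g_j\Rightarrow g$ is weak convergence of finite measures on $\mathbb C\setminus\{0\}$, namely of the distributions of the $g_j$ weighted by $|t|+|t|^2$. It is therefore metrizable, and we may pass to diagonal sequences. It suffices to check it for $f\in C_c^\infty(\mathbb C\setminus\{0\})$ and for $f(t)=|t|+|t|^2$. This gives two rules.
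\begin{itemize}
\item[(R1)] If $g_j\Rightarrow g$ and $\lVert g_j-g_j'\rVert_1+\lVert g_j-g_j'\rVert_2\to0$, then $g_j'\Rightarrow g$.
\item[(R2)] If $0\leq g_j,g\leq c$ and $\int g_j^l\to\int g^l$ for all integers $l\geq1$, then $g_j\Rightarrow g$.
\end{itemize}
For (R2), approximate $f(t)/t$ uniformly on $[0,c]$ by polynomials.

As in \cite{Jung18}, let $r(t)=\log(t)\chi_{[1,\infty)}(t)$ and $p(t)=(1-1/t)\chi_{[1,\infty)}(t)$. If $g_+\neq0$, the value of \eqref{eq:wf} is $\int r(Bg)$, where the water level $B$ solves $B\int p(Bg)=S$.\footnote{This is the usual normalization, and it is the one in the block formula of \cite{Jung18}. The factor $B$ is missing from the statement of Theorem~1 there.} Equivalently,
\[
 C(g;S)=\inf_{\beta>0}\big(\beta S+\Phi_g(\beta)\big),\qquad
 \Phi_g(\beta):=\int\sup_{y\geq0}\big(\log(1+yg_+)-\beta y\big)=\int(r-p)(g/\beta).
\]
We obtain a third rule.
\begin{itemize}
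\item[(R3)] If $\Phi_{g_j}\to\Phi_g$ pointwise, in particular if $g_j\Rightarrow g$, then $C(g_j;S)\to C(g;S)$ for every $S>0$.
\end{itemize}
Indeed, the functions $\beta S+\Phi_{g_j}(\beta)$ are convex, so they converge locally uniformly. If $g_+\neq0$, their limit tends to infinity at both ends of $(0,\infty)$, and the infima converge. If $g_+=0$, then $0\leq\limsup_jC(g_j;S)\leq\beta S$ for every $\beta>0$.

\subsection{System Model}
A signal supported in $[0,\alpha]$, with energy at most $\alpha S$, is sent through a known operator $H$ and observed in white Gaussian noise of unit density. This is a system of parallel channels whose gains are the eigenvalues of $PLP$. Denote the sequence of these eigenvalues by $\lambda^\alpha$, and give each index the mass $1/\alpha$. The Holsinger--Gallager limit is then
\[
 I_H(S):=\lim_{\alpha\to\infty}C(\lambda^\alpha;S).
\]
For its operational meaning in the periodic case with finite delay we refer to \cite[Sec.~II]{Jung18}.

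The class $\A_T$ consists of the finite sums
\begin{equation}
 A=\sum_{l\in\Z}e(lx/T)\,g_l(D),
 \label{eq:class}
\end{equation}
where each $g_l$ is the Fourier transform of a function in $C_c^\infty(\R)$. Since $g(D)e(\nu x)=e(\nu x)g(D+\nu)$, this class is closed under products and adjoints. The two symbols and the trace per unit time are
\begin{equation}
 \kappa_A=\sum_le(lx/T)g_l(\omega),\qquad
 \sigma_A=\sum_le(lx/T)g_l\Big(\omega-\frac l{2T}\Big),\qquad
 \mtr A:=\int g_0 .
 \label{eq:symbols}
\end{equation}
The next lemma is the standard Floquet decomposition.

\begin{lemma}\label{lem:floquet}
Let $H\in\A_T$ and $L=H^*H$. There is an integrable function $\lambda_L$, with values in $[0,\lVert L\rVert_\op]$, such that $\int\lambda_L^l=\mtr L^l$ for $l\geq1$ and $\lambda^\alpha\Rightarrow\lambda_L$. Consequently $I_H(S)=C(\lambda_L;S)$. Furthermore,
\begin{equation}
 \int\lambda_L=\int\sigma_L\qquad\text{and}\qquad\int\lambda_L^2=\int\sigma_L^2 .
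 \label{eq:two}
\end{equation}
\end{lemma}
\begin{proof}
In the frequency domain, the operator \eqref{eq:class} acts on each coset $\theta+\Z/T$, $0\leq\theta<1/T$, by the matrix $A(\theta)_{jk}=g_{j-k}(\theta+k/T)$. Its entries are absolutely summable, so it is of trace class, and $\int_0^{1/T}\tr A(\theta)\,d\theta=\mtr A$. Let $\lambda_L(\theta,k)$ be the $k$th largest eigenvalue of $L(\theta)$, and use Lebesgue measure in $\theta$ and counting measure in $k$. Then $\int\lambda_L^l=\mtr L^l$.

The diagonal of the kernel of $(PLP)^l$ is bounded uniformly in $\alpha$. Because the delay is finite, it agrees on $[0,\alpha]$ with that of $L^l$, except within a fixed distance of the endpoints. The latter diagonal is periodic with mean $\mtr L^l$. Hence $\alpha^{-1}\tr(PLP)^l\to\mtr L^l$, and (R2) and (R3) apply.

Finally, \eqref{eq:symbols} gives $\mtr A=\int\sigma_A$ and $\mtr A^*A=\sum_l\int|g_l|^2=\int|\sigma_A|^2$. Since $\sigma_L$ is real, \eqref{eq:two} follows.
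\end{proof}

A unitary dilation of the time axis maps $\A_T$ onto $\A_1$. It multiplies the distributions of $\lambda_L$ and $\sigma_L$ by the same factor $T$. Thus it multiplies both sides of \eqref{eq:szego} by $T$, and it preserves the ratio $C(\sigma_L;S)/I_H(S)$ if $S$ is replaced by $TS$.

\medskip
\noindent{\bf Discussion:}
Let $L$ be self--adjoint, with an impulse response $h(x,z)$ that is $1$--periodic in the time $x$ and dominated by an integrable function of the delay $z$, as in \cite{Jung18}. Self--adjointness means $h(x,z)=\overline{h(x-z,-z)}$. A real Kohn--Nirenberg symbol means $h(x,z)=\overline{h(x,-z)}$. Together they give $h(x,z)=h(x-z,z)$. The Fourier coefficients in $x$ then satisfy $h_l(z)(1-e(-lz))=0$, so $h_l=0$ almost everywhere for $l\neq0$. Under this reading, Theorem~1 of \cite{Jung18} covers only time--invariant $L$.

One step of the argument in \cite{Jung18} that fails for time--varying symbols is Lemma~5 there. It asserts that $\lVert\phi(\cdot/\alpha)g\rVert_{\dot B^1_{1,1}}=o(\alpha)$ for $\phi\in C_c^\infty$ and $g\in\dot B^1_{\infty,1}$. Up to a constant, this norm dominates the $L_1$--norm of the derivative. For $g(x)=e(x)$ the latter is at least $2\pi\alpha\lVert\phi\rVert_1-\lVert\phi'\rVert_1$.

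\subsection{Problem Statement}
By \eqref{eq:two}, condition \eqref{eq:moments} is necessary. To prove that it is sufficient we use time--frequency shifts that almost commute, but whose products differ by signs from the products of their symbols. These signs lead to the following transform.

On $\F_2^{2n}$, and also on $\Z^{2n}$, let $q(z)=\sum_{i=1}^nz_iz_{n+i}$. For $u:\F_2^{2n}\to\R$ define
\begin{equation}
 (Uu)(z):=2^{-n}\sum_{z'\in\F_2^{2n}}(-1)^{q(z')}u(z+z').
 \label{eq:U}
\end{equation}
This is convolution with the basic bent function of Rothaus \cite{Rothaus}. It multiplies the character $(-1)^{m\cdot z}$ by $(-1)^{q(m)}$. Hence $U$ is orthogonal, $U^2=1$, and $U$ fixes the constants. In particular it preserves mean and variance.

The function $u$ will become the spectrum, and $Uu$ the symbol. Already for $n=1$ their laws can differ: if $u$ takes the values $1,1,1,0$, then $Uu$ takes the values $\frac12,\frac12,\frac12,\frac32$. The problem is to control both laws at once.

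\begin{theorem}\label{thm:finite}
Let $\mu,\mu'$ be compactly supported probability laws on $\R$ with the same mean and the same variance. For every $\epsilon>0$ there are $n$ and $u:\F_2^{2n}\to\R$ such that
\[
 d_W(\law(u),\mu)<\epsilon\qquad\text{and}\qquad d_W(\law(Uu),\mu')<\epsilon .
\]
\end{theorem}

\section{Prescribing Spectrum and Symbol}\label{sec:construction}
If the variance in Theorem~\ref{thm:finite} is zero, a constant $u$ will do. Otherwise we may assume, after an affine change of values, that both laws have mean $0$ and variance $1$.

We first find a single list of Walsh coefficients that produces $\mu$ in one order and $\mu'$ in another (Section~\ref{sec:match}). We then build an array whose rows contain this list in the first order and whose columns contain it in the second (Section~\ref{sec:array}). A family of almost disjoint subspaces (Section~\ref{sec:cells}) lets us display the rows in $u$ and the columns in $Uu$ (Section~\ref{sec:finite}).

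\subsection{Matching Walsh Coefficients}\label{sec:match}
Let $G=\F_2^k\setminus\{0\}$. For $c\in\R^G$ and a permutation $\pi$ of $G$, define two functions on $\F_2^k$ by
\[
 \check c(x)=\sum_{g\in G}c(g)(-1)^{g\cdot x},\qquad
 \check c_\pi(x)=\sum_{g\in G}c(g)(-1)^{\pi(g)\cdot x}.
\]

\begin{lemma}\label{lem:match}
For every $\epsilon>0$ there are $k$, $c$ and $\pi$ with $d_W(\law(\check c),\mu)<\epsilon$ and $d_W(\law(\check c_\pi),\mu')<\epsilon$.
\end{lemma}
\begin{proof}
Let $u(x)$, $x\in\F_2^k$, be independent with law $\mu$, and let $\bar u$ be their average. Put
\[
 c(g)=2^{-k}\sum_xu(x)(-1)^{g\cdot x},\qquad\zeta_g=2^{k/2}c(g).
\]
Then $\check c=u-\bar u$. By the law of large numbers, $d_W(\law(\check c),\mu)\to0$ in probability as $k\to\infty$.

Distinct $g,g'\in G$ are linearly independent, so $(g\cdot x,g'\cdot x)$ takes each of its four values equally often. The law of $(\zeta_g,\zeta_{g'})$ therefore does not depend on the pair. By the central limit theorem it tends to the standard Gaussian law on $\R^2$. For bounded continuous $f$, the average $|G|^{-1}\sum_gf(\zeta_g)$ thus has variance tending to zero, and its mean tends to the Gaussian mean of $f$. By Parseval's identity,
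\[
 \frac1{|G|}\sum_g\zeta_g^2=\frac1{|G|}\Big(\sum_xu(x)^2-2^k\bar u^2\Big)\to1
\]
in probability. Hence the empirical law of $(\zeta_g)$ tends in probability to the standard Gaussian law in the metric $d_W$.

Repeat the construction with $\mu'$ to obtain $c'$ and $\zeta'$. Choose $\pi$ to match the lists $\zeta$ and $\zeta'$ in increasing order. This is an optimal coupling of the two empirical laws, so
\[
 \lVert\check c_\pi-\check c'\rVert_2^2=\sum_g\big(c(g)-c'(\pi(g))\big)^2
 =2^{-k}\sum_g\big(\zeta_g-\zeta'_{\pi(g)}\big)^2\to0
\]
in probability. For large $k$, some outcome has both required properties.
\end{proof}

\subsection{An Array with Prescribed Rows and Columns}\label{sec:array}
Let $\Rows,\Cols\subset\F_2^K\setminus\{0\}$ and $w:\Rows\times\Cols\to\R$. The row and column functions of $w$ are the functions on $\F_2^K$ given by
\[
 w_\xi(x)=\sum_{\eta\in\Cols}w(\xi,\eta)(-1)^{\eta\cdot x},\qquad
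 w^\eta(x)=\sum_{\xi\in\Rows}w(\xi,\eta)(-1)^{\xi\cdot x}.
\]
We want the positions in a row to satisfy the linear relations among the $g$, and the positions in a column to satisfy those among the $\pi(g)$. These two sets of relations are unrelated. They can be imposed together because distinct linear forms over $\F_2$ are multiplicatively independent.

\begin{lemma}\label{lem:array}
For every $\epsilon>0$ there are $K\geq2$, sets $\Rows,\Cols$ of the same size $\rho\geq2$, and an array $w$ such that the laws
\[
 \mu_w:=\frac1\rho\sum_{\xi\in\Rows}\law(w_\xi),\qquad
 \mu_w':=\frac1\rho\sum_{\eta\in\Cols}\law(w^\eta)
\]
satisfy $d_W(\mu_w,\mu)<\epsilon$ and $d_W(\mu'_w,\mu')<\epsilon$.
\end{lemma}
\begin{proof}
Take $k,c,\pi$ from Lemma~\ref{lem:match}, with $\epsilon/2$ in place of $\epsilon$. In the polynomial ring $\F_2[t_1,\dots,t_k]$ let $\ell_g=\sum_ig_it_i$. For $m$ in the box $\Lambda=\{0,\dots,R\}^G$ put
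\[
 \xi(m)=\prod_{g\in G}\ell_{\pi(g)}^{\,R-m_g},\qquad
 \eta(m)=\prod_{g\in G}\ell_g^{\,m_g}.
\]
The $\ell_g$ with $g\in G$ are distinct primes, so both maps are injective. Identify the vector space of polynomials of degree at most $R|G|$ with $\F_2^K$, and set $\Rows=\xi(\Lambda)$ and $\Cols=\eta(\Lambda)$. With $1_g$ denoting the $g$th unit vector, define
\[
 w\big(\xi(m),\eta(m+1_g)\big)=c(g)\qquad\text{whenever } m,\,m+1_g\in\Lambda .
\]
All other entries are zero.

Suppose that $m_g<R$ for all $g$. Then the row $\xi(m)$ has the entry $c(g)$ at position $\eta(m)\ell_g$, for each $g\in G$. The map $g\mapsto\eta(m)\ell_g$ from $\F_2^k$ to $\F_2^K$ is linear and injective, so its transpose is surjective. The row function is $\check c$ composed with this transpose, and it has the law of $\check c$.

Suppose next that $m_g>0$ for all $g$. Then the column $\eta(m)$ has the entry $c(g)$ at position $\xi(m-1_g)=\xi(m)\ell_{\pi(g)}$. By the same argument, its column function has the law of $\check c_\pi$.

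The remaining rows form a fraction of at most $|G|/(R+1)$, and so do the remaining columns. Every row or column function has $L_2$--norm at most $\lVert\check c\rVert_2=\lVert\check c_\pi\rVert_2$. Hence both $d_W(\mu_w,\law(\check c))^2$ and $d_W(\mu'_w,\law(\check c_\pi))^2$ are at most $4\lVert\check c\rVert_2^2|G|/(R+1)$. It remains to take $R$ large.
\end{proof}

\subsection{Almost Disjoint Subspaces}\label{sec:cells}
Fix $K\geq2$ and put $d=2^{K-1}$. Let $\F$ be the field with $Q=2^s$ elements, and let $\tr_0:\F\to\F_2$ be its field trace. In this subsection and the next, $o(1)$ refers to $Q\to\infty$. Consider the space of pairs of matrices
\[
 \Gamma=\F^{2d\times d}\times\F^{d\times2d},\qquad q(X,Y)=\tr_0\tr(YX).
\]
The form $q$ pairs the two factors nondegenerately. A choice of dual bases over $\F_2$ identifies $(\Gamma,q)$ with $(\F_2^{2n},q)$ for $n=2d^2s$, so $U$ acts on functions on $\Gamma$. Write $M=Q^{2d^2}=|\Gamma|^{1/2}$.

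Let $\Idem$ be the set of idempotent matrices of rank $d$ in $\F^{2d\times2d}$. For $Z\in\Idem$ define
\begin{align*}
 V_Z&=\{(X,Y)\in\Gamma:\ ZX=X,\ YZ=Y\},\\
 E_Z&=\{(X,Y)\in V_Z:\ \operatorname{rank}X=\operatorname{rank}Y=d\},\\
 \psi_Z(X,Y)&=(-1)^{\tr_0\tr(Y(1-Z)X)} .
\end{align*}
The use of subspaces that nearly partition the space goes back to Dillon's partial spreads \cite{Dillon}. We allow small intersections, in order to obtain many multiplicative relations among the $\psi_Z$.

\begin{lemma}\label{lem:cells}
The sets $E_Z$ are pairwise disjoint. We have $|V_Z|=M$, $|E_Z|=(1-o(1))M$ and $|\Idem|=(1+o(1))M$. Moreover,
\begin{equation}
 U\chi_{V_Z}=M^{-1/2}\psi_Z,\qquad U\psi_Z=M^{1/2}\chi_{V_Z}.
 \label{eq:dual}
\end{equation}
\end{lemma}
\begin{proof}
If $(X,Y)\in E_Z$, then $Z$ has the range of $X$ and the kernel of $Y$. These determine $Z$, which proves disjointness. In a basis adapted to $Z$, the elements of $V_Z$ are the pairs of $d\times d$ matrices, and those of $E_Z$ are the pairs of invertible ones. The group $GL_{2d}(\F)$ acts transitively on $\Idem$ by conjugation, with stabilizer $GL_d(\F)^2$. The counts now follow from $|GL_j(\F)|=(1-o(1))Q^{j^2}$.

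We have $\Gamma=V_Z\oplus V_{1-Z}$. If $z=z_1+z_2$ in this decomposition, then $q(z)=q(z_1)+q(z_2)$ and $(-1)^{q(z_2)}=\psi_Z(z)$. On $V_Z$ the form $q$ is a nondegenerate pairing of two spaces of size $M^{1/2}$, so $\sum_{z'\in V_Z}(-1)^{q(z')}=M^{1/2}$. Therefore
\[
 (U\chi_{V_Z})(z)=\frac1M\sum_{z'\in V_Z}(-1)^{q(z+z')}=M^{-1/2}\psi_Z(z).
\]
The second identity follows from $U^2=1$.
\end{proof}

Index the coordinates of $\F^{2d}$ by $j\in\F_2^K$. For $0\neq\xi\in\F_2^K$, let $Z_\xi\in\Idem$ be the diagonal matrix with entries $1+\xi\cdot j\in\F_2$. For $\gamma\in GL_{2d}(\F)$ put $Z_\xi^\gamma=\gamma Z_\xi\gamma^{-1}$. Since $1-Z_\xi$ is linear in $\xi$,
\begin{equation}
 \psi_{Z_\xi^\gamma}=(-1)^{\xi\cdot x_\gamma},\qquad
 x_\gamma(X,Y):=\sum_{j\in\F_2^K}\tr_0\big((\gamma^{-1}XY\gamma)_{jj}\big)\,j\ \in\F_2^K .
 \label{eq:characters}
\end{equation}
Because $U$ preserves means, \eqref{eq:dual} shows that each $\psi_Z$ has mean $M^{-1/2}$. So all nontrivial Fourier coefficients of $\law(x_\gamma)$ equal $M^{-1/2}$. This law is therefore independent of $\gamma$, and it tends to the uniform law on $\F_2^K$.

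We now pack $\Idem$ with conjugates of a fixed configuration. We use the following theorem of Pippenger, which builds on work of Frankl and R\"odl \cite{FR,PS}. \emph{For every $\rho\geq2$ and $\epsilon>0$ there are $\delta>0$ and $D_0$ with the following property. Suppose that all edges of a finite hypergraph have size $\rho$, that every vertex lies in exactly $D\geq D_0$ edges, and that any two distinct vertices lie together in at most $\delta D$ edges. Then there are disjoint edges which cover all but a fraction $\epsilon$ of the vertices.}

\begin{lemma}\label{lem:pack}
Let $\Rows\subset\F_2^K\setminus\{0\}$ have size $\rho\geq2$. There are $\gamma_1,\dots,\gamma_J\in GL_{2d}(\F)$, with $J\rho=(1+o(1))M$, such that the matrices $Z_\xi^{\gamma_i}$ for $i\leq J$ and $\xi\in\Rows$ are pairwise distinct.
\end{lemma}
\begin{proof}
Consider the hypergraph on $\Idem$ whose edges are the sets $\{Z_\xi^\gamma:\xi\in\Rows\}$. By transitivity all vertices have the same degree $D$. A uniformly random $\gamma$ gives a uniformly random edge, and this edge contains a given vertex with probability $\rho/|\Idem|$.

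For distinct $\xi,\xi'\in\Rows$, choose $j$ with $\xi\cdot j=0$ and $\xi'\cdot j=1$. Let $E_{0j}$ be the matrix unit at position $(0,j)$. For $t\in\F$, conjugation by $1+tE_{0j}$ fixes $Z_\xi$ and maps $Z_{\xi'}$ to $Z_{\xi'}+tE_{0j}$. So the orbit of the pair $(Z_\xi,Z_{\xi'})$ has at least $Q|\Idem|$ elements.

It follows that the random edge contains two given vertices with probability at most $\rho^2/(Q|\Idem|)$. Any two vertices thus lie in at most $\rho D/Q$ common edges. Some two vertices do lie in a common edge, so $D\geq Q/\rho\to\infty$. Pippenger's theorem and Lemma~\ref{lem:cells} give the claim.
\end{proof}

\subsection{Solution of the Finite Problem}\label{sec:finite}
\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Fix an array $w$ from Lemma~\ref{lem:array}. It suffices to construct functions $u$ with $\law(u)\to\mu_w$ and $\law(Uu)\to\mu'_w$ in $d_W$ as $Q\to\infty$.

Apply Lemma~\ref{lem:pack} to $\Rows$ and to $\Cols$, and use the smaller of the two values of $J$. This gives pairwise distinct idempotents $Z(i,\xi)=Z_\xi^{\gamma_i}$, and pairwise distinct idempotents $Z'(i,\eta)=Z_\eta^{\gamma_i'}$. Let $A_1,\dots,A_J$ be independent uniformly random $K\times K$ matrices over $\F_2$, and put
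\[
 \varepsilon_{i\xi\eta}=(-1)^{\xi\cdot A_i\eta}.
\]
These signs are orthonormal random variables, because the matrices $\xi\eta^{\mathsf T}$ are nonzero and pairwise distinct.

We work on $\Gamma\times\Gamma$ with the form $q(z)+q(z')$. The transform \eqref{eq:U} on this space is the tensor product of the transforms on the two factors. Define
\begin{equation}
 u=\sum_{i,\xi,\eta}\varepsilon_{i\xi\eta}\,w(\xi,\eta)\;\chi_{V_{Z(i,\xi)}}\otimes\psi_{Z'(i,\eta)} .
 \label{eq:u}
\end{equation}
The two powers of $M$ in \eqref{eq:dual} cancel, so
\begin{equation}
 Uu=\sum_{i,\xi,\eta}\varepsilon_{i\xi\eta}\,w(\xi,\eta)\;\psi_{Z(i,\xi)}\otimes\chi_{V_{Z'(i,\eta)}} .
 \label{eq:Uu}
\end{equation}
Let $u_0$ and $u_0'$ be obtained from \eqref{eq:u} and \eqref{eq:Uu} by replacing every $V_Z$ by $E_Z$. By the orthonormality of the signs and Lemma~\ref{lem:cells},
\[
 \mathbb E\lVert u-u_0\rVert_2^2=\mathbb E\lVert Uu-u_0'\rVert_2^2
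 =J\,\frac{|V_Z\setminus E_Z|}{M^2}\sum_{\xi,\eta}w(\xi,\eta)^2=o(1).
\]
Fix matrices $A_i$ for which the sum of the two squared errors is at most its expectation.

The sets $E_{Z(i,\xi)}$ are disjoint. By \eqref{eq:characters},
\[
 u_0(z,z')=w_\xi\big(A_i^{\mathsf T}\xi+x_{\gamma_i'}(z')\big)\qquad\text{for } z\in E_{Z(i,\xi)} .
\]
Hence the law of $u_0$, conditional on $z\in E_{Z(i,\xi)}$, tends to $\law(w_\xi)$ in total variation, uniformly in $i$. For each $\xi$ the union of these $J$ sets has probability $J|E_Z|/M^2\to1/\rho$. Thus $\law(u_0)\to\mu_w$ in total variation. The values of $u_0$ lie in a fixed finite set, so the convergence also holds in $d_W$.

In the same way,
\[
 u_0'(z,z')=w^\eta\big(A_i\eta+x_{\gamma_i}(z)\big)\qquad\text{for } z'\in E_{Z'(i,\eta)} ,
\]
and $\law(u_0')\to\mu_w'$ in $d_W$. Since $u-u_0$ and $Uu-u_0'$ tend to zero in $L_2$, the proof is complete.
\end{proof}

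\subsection{Transfer to Periodic Channels}
For functions on $\T^{2n}$ we use the same letter $U$ for the operator
\[
 (Uv)(\theta)=2^{-n}\sum_{z\in\{0,1\}^{2n}}(-1)^{q(z)}v(\theta+z/2).
\]
It multiplies $e(m\cdot\theta)$ by $(-1)^{q(m)}$, so it is an isometry of $L_2$. A function $u$ on $\F_2^{2n}$ lifts to the step function $u(\lfloor2\theta\rfloor\bmod2)$. The lift preserves laws and commutes with $U$.

Time--frequency shifts generate a noncommutative torus \cite{Rieffel}. We choose them so that its cocycle is close to the sign cocycle of $q$.

\begin{lemma}\label{lem:transfer}
Let $v$ be a real trigonometric polynomial on $\T^{2n}$. Let $\phi$ be the Fourier transform of a function in $C_c^\infty(\R)$, with $0\leq\phi\leq1$. There are $H_N\in\A$ such that $L_N=H_N^*H_N$ satisfies $\limsup_N\lVert L_N\rVert_\op\leq\lVert v\rVert_\infty^2$ and
\[
 \lambda_{L_N}\Rightarrow v^2\otimes\phi^2,\qquad
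 \sigma_{L_N},\,\kappa_{L_N}\Rightarrow U(v^2)\otimes\phi^2,\qquad
 \sigma_{H_N}\Rightarrow Uv\otimes\phi .
\]
\end{lemma}
\begin{proof}
Let $N\to\infty$ through multiples of $4$, and put $T=N^{2n+1}$. For $m\in\Z^{2n}$ define
\[
 \nu(m)=\sum_{j=1}^{2n}m_jN^j,\qquad
 \tau(m)=\frac12\sum_{i=1}^n\big(m_iN^{-n-i}-m_{n+i}N^{-i}\big).
\]
Write $[m,m']=\sum_i(m_im'_{n+i}-m_{n+i}m_i')$. In the expansion of $\tau(m)\nu(m')$, the terms with a positive power of $N$ are even integers. So, for fixed $m$ and $m'$,
\begin{equation}
 \tau(m)\nu(m')\equiv\tfrac12[m,m']+O(1/N)\pmod 2 .
 \label{eq:phase}
\end{equation}
Also $\nu(m)/T\to0$. For fixed $m\neq0$, the integer $\nu(m)$ is nonzero once $N$ is large.

\emph{Products.} The unitary operators $S_m=e(\nu(m)x/T)\,e(T\tau(m)D)$ satisfy
\[
 S_mS_{m'}=e(\tau(m)\nu(m'))S_{m+m'},\qquad S_m^*=e(\tau(m)\nu(m))S_{-m}.
\]
For a trigonometric polynomial $v$ put $\Pi(v)=\sum_m(-1)^{q(m)}\hat v(m)S_m$. We write $\approx$ for equality up to a linear combination of the $S_m$, with $m$ in a fixed finite set and with coefficients tending to zero. We have $q(m+m')\equiv q(m)+q(m')+[m,m']\pmod2$ and $[m,m]=0$. Hence \eqref{eq:phase} gives, for real $v$ and $v'$,
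\begin{equation}
 \Pi(v)\Pi(v')\approx\Pi(vv'),\qquad\Pi(v)^*\approx\Pi(v).
 \label{eq:hom}
\end{equation}
We set $H_N=\Pi(v)\phi(D)$, which belongs to $\A_T$.

\emph{Norm.} Let $c>\lVert v\rVert_\infty^2$ and $\epsilon>0$. The function $(c-v^2)^{1/2}$ is smooth. So there is a real trigonometric polynomial $v'$ such that the Fourier coefficients of $v^2+v'^2-c$ have $\ell_1$--norm less than $\epsilon$. By \eqref{eq:hom},
\[
 \Pi(v)^*\Pi(v)\leq\Pi(v)^*\Pi(v)+\Pi(v')^*\Pi(v')\leq c+\epsilon+o(1).
\]
Since $0\leq\phi\leq1$, this proves the bound on $\lVert L_N\rVert_\op$.

\emph{Spectrum.} Move all multipliers to the right, using $\phi(D)S_m=S_m\phi(D+\nu(m)/T)$. For each $l\geq1$, \eqref{eq:hom} gives
\begin{equation}
 L_N^l=\sum_mS_m\,g_{l,m,N}(D),\qquad
 g_{l,m,N}\to(-1)^{q(m)}\,\widehat{v^{2l}}(m)\,\phi^{2l}.
 \label{eq:powers}
\end{equation}
The sum runs over a fixed finite set, and the convergence holds in the Schwartz space. For large $N$ only $m=0$ contributes to the trace per unit time. Thus $\mtr L_N^l\to\int v^{2l}\int\phi^{2l}$. Lemma~\ref{lem:floquet} and (R2) give $\lambda_{L_N}\Rightarrow v^2\otimes\phi^2$.

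\emph{Symbols.} Define $\theta_N(x,\omega)\in\T^{2n}$ by $m\cdot\theta_N\equiv\nu(m)x/T+T\tau(m)\omega\pmod 1$ for all $m$. By \eqref{eq:symbols}, the Kohn--Nirenberg and Weyl symbols of $S_mg(D)$ are
\[
 e(m\cdot\theta_N)\,g(\omega)\qquad\text{and}\qquad
 e(m\cdot\theta_N)\,e\big(-\tfrac12\tau(m)\nu(m)\big)\,g\Big(\omega-\frac{\nu(m)}{2T}\Big).
\]
The additional phase tends to $1$, because \eqref{eq:phase} holds modulo $2$. By \eqref{eq:powers} with $l=1$, both symbols of $L_N$ therefore differ from
\begin{equation}
 U(v^2)(\theta_N(x,\omega))\,\phi(\omega)^2
 \label{eq:model}
\end{equation}
by $o(1)$ in $L_1\cap L_2$.

Fix $\omega$ and let $x$ be uniform on $[0,T]$. For each $m\neq0$, the mean of $e(m\cdot\theta_N)$ vanishes when $N$ is large. So the law of $\theta_N(\cdot,\omega)$ tends to the uniform law on $\T^{2n}$. By dominated convergence in $\omega$, the functions \eqref{eq:model} converge to $U(v^2)\otimes\phi^2$ in the sense of $\Rightarrow$. By (R1), so do both symbols of $L_N$. The same argument applies to $H_N=\sum_m\widehat{Uv}(m)S_m\phi(D)$.
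\end{proof}

\subsection{Combining the Results}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Necessity follows from \eqref{eq:two}. Now assume \eqref{eq:moments}. If $a=0$, then $b=0$ and we take $H_j=0$. So let $a\neq0$.

We first reduce to bounded support. Let $\Omega=[-W/2,W/2]$ with $W$ large. Define $s_W\geq0$ and $t_W$ by
\[
 s_W^2=\frac{\int_\Omega a^2-(\int_\Omega a)^2/W}{\int_\Omega b^2-(\int_\Omega b)^2/W},\qquad
 Wt_W=\int_\Omega a-s_W\int_\Omega b .
\]
Then $a\chi_\Omega$ and $(s_Wb+t_W)\chi_\Omega$ satisfy \eqref{eq:moments}. As $W\to\infty$ we have $s_W\to1$ and $Wt_W\to0$, so these two functions tend to $a$ and $b$ in $L_1\cap L_2$. By a diagonal argument we may assume that $a$ and $b$ vanish outside a bounded interval $\Omega$.

Let $\mu$ and $\mu'$ be the laws of $a$ and $b$ under the uniform probability on $\Omega$. Theorem~\ref{thm:finite} gives step functions $u_j$ on tori with $\law(u_j)\to\mu$ and $\law(Uu_j)\to\mu'$ in $d_W$. Truncate the values of $u_j$ to $[0,\lVert a\rVert_\infty]$. This changes $u_j$, and hence $Uu_j$, by at most $d_W(\law(u_j),\mu)$ in $L_2$, so both limits persist.

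Let $v_j$ be a Fej\'er mean of $\sqrt{u_j}$ with $\lVert v_j^2-u_j\rVert_2\leq1/j$. Then $v_j^2\leq\lVert a\rVert_\infty$, and
\[
 v_j^2\otimes\chi_\Omega\Rightarrow a,\qquad U(v_j^2)\otimes\chi_\Omega\Rightarrow b .
\]
Take $h\in C_c^\infty(\R)$ with $\lVert h\rVert_2=1$, and let $\phi_j$ be the convolution of $\chi_\Omega$ with $j|\hat h(j\,\cdot)|^2$. Then $\phi_j$ is admissible in Lemma~\ref{lem:transfer}, and both $\phi_j$ and $\phi_j^2$ tend to $\chi_\Omega$ in $L_1\cap L_2$. The norms $\lVert U(v_j^2)\rVert_2=\lVert v_j^2\rVert_2$ are bounded. By (R1) we may therefore replace $\chi_\Omega$ by $\phi_j^2$ in the last display.

Apply Lemma~\ref{lem:transfer} to $v_j$ and $\phi_j$, and pass to a diagonal sequence. This gives $H_j\in\A$ with the three required limits and with $\limsup_j\lVert L_j\rVert_\op\leq\lVert a\rVert_\infty$. Multiplying $H_j$ by suitable constants tending to $1$ gives the exact norm bound and does not change the limits.
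\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
(i) By dilation the inequality holds on all of $\A$. By Lemma~\ref{lem:floquet} and Theorem~\ref{thm:main}, $\int f(a)\geq\int f(b)$ for all nonnegative $a,b\in L_1\cap L_\infty$ which satisfy \eqref{eq:moments}. Exchanging $a$ and $b$ gives equality. For $t>0$, the signed measure
\[
 \delta_t-(2t-t^2)\,\delta_1-\tfrac12(t^2-t)\,\delta_2
\]
has vanishing first and second moments. Its positive and negative parts are the distributions on $(0,\infty)$ of two step functions which satisfy \eqref{eq:moments}. Hence $f(t)=(2t-t^2)f(1)+\frac12(t^2-t)f(2)$. For ``$\leq$'', replace $f$ by $-f$.

(ii) Given $d_1,d_2>0$ and a large number $R$, solve $y_1+y_2/R=d_1$ and $y_1/R+y_2=d_2$. The solution is positive and stays bounded as $R\to\infty$. Let $g_R$ take the value $1/R$ on a set of measure $y_1R$, the value $R$ on a set of measure $y_2/R^2$, and the value $0$ elsewhere. Its first two moments are $d_1$ and $d_2$. For fixed $\beta$ and $R>1/\beta$,
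\[
 \Phi_{g_R}(\beta)=y_2R^{-2}(r-p)(R/\beta)\to0 .
\]
Append such a function to each of $a$ and $b$ on a disjoint copy of $\R$. Choose the two pairs $(d_1,d_2)$ so that the resulting functions $a_R$ and $b_R$ satisfy \eqref{eq:moments}. After a measure preserving identification they are again functions on $\R$. By (R3), $C(a_R;S)\to C(a;S)$ and $C(b_R;S)\to C(b;S)$.

Apply Theorem~\ref{thm:main} to $a_R$ and $b_R$, use (R3), and pass to a diagonal sequence. This proves the two limits for all rational $S$. They follow for all $S>0$, since the curves are increasing and their limits are continuous. Finally, let one of $a,b$ be $\chi_{[0,1]}$ and let the other be a small positive multiple of it. Dilation to period $1$ gives the statement on the ratio.
\end{proof}

We close with two variants. The first concerns water--filling on $|\sigma_H|^2$, the form used in \cite{Hammerich}. Here only the identity $\int\lambda_L=\int|\sigma_H|^2$ has to be respected. The second concerns single operators, as in \cite{Daubechies,Simon}. After normalization, it compares the eigenvalues of a mixed quantum state with the values of its Wigner function.

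\begin{corollary}
\begin{enumerate}
\item[(i)] Let $a,b\geq0$ be bounded and supported in a bounded interval, with $\int a=\int b$. There are $H_j\in\A$ with $\lVert L_j\rVert_\op\leq\lVert a\rVert_\infty$ and $\lambda_{L_j}\Rightarrow a$, such that $C(|\sigma_{H_j}|^2;S)\to C(b;S)$ for all $S>0$.
\item[(ii)] Let $a,b$ be as in Theorem~\ref{thm:main} and satisfy \eqref{eq:moments}. There are positive operators $K_j$ on $L_2(\R)$, with kernels in $C_c^\infty(\R^2)$, and numbers $\alpha_j>0$, such that for every test function $f$
\[
 \frac1{\alpha_j}\tr f(K_j)\to\int f(a),\qquad
 \frac1{\alpha_j}\iint_{\R^2}f(\sigma_{K_j})\to\int f(b).
\]
\end{enumerate}
\end{corollary}
\begin{proof}
(i) Let $\Omega$ be the interval. Apply Theorem~\ref{thm:finite} to the laws of $\pm\sqrt a$ and $\pm\sqrt b$ on $\Omega$, where the sign is independent and uniform. These laws have mean zero and equal variance. Follow the proof of Theorem~\ref{thm:main}, but truncate $u_j$ to $|u_j|^2\leq\lVert a\rVert_\infty$ and let $v_j$ be a Fej\'er mean of $u_j$ itself. Lemma~\ref{lem:transfer} gives $\lambda_{L_j}\Rightarrow a$ and $\sigma_{H_j}\Rightarrow\pm\sqrt b$. Since $t\mapsto(r-p)(|t|^2/\beta)$ is a test function, (R3) applies.

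(ii) Fix $L=H^*H$ with $H\in\A$, and fix $\vartheta\in C_c^\infty(\R)$ with $0\leq\vartheta\leq1$. Put $K=\vartheta(x/\alpha)L\,\vartheta(x/\alpha)$. Because the delay is finite, the diagonal of the kernel of $K^l$ is $\vartheta(x/\alpha)^{2l}$ times that of $L^l$, up to an error $O(1/\alpha)$. Likewise, after two integrations by parts in the delay,
\[
 \sigma_K(x,\omega)=\vartheta(x/\alpha)^2\sigma_L(x,\omega)+O\big(\alpha^{-1}(1+\omega^2)^{-1}\big).
\]
Both errors are supported in $|x|\leq c\alpha$. Divide the counting measure and the Lebesgue measure by $\alpha$, and let $\alpha\to\infty$. By (R2), the eigenvalues of $K$ converge to $\vartheta^2\otimes\lambda_L$ in the sense of $\Rightarrow$. By periodic averaging and (R1), $\sigma_K\Rightarrow\vartheta^2\otimes\sigma_L$. Now let $\vartheta\to\chi_{[0,1]}$ in $L_1$, let $L$ run through the sequence of Theorem~\ref{thm:main}, and pass to a diagonal sequence.
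\end{proof}

\section{Conclusion}
For smooth periodic channels of finite but unrestricted spread, the distribution of the Weyl symbol fixes the first two moments of the spectrum. Up to arbitrarily small errors, it fixes nothing else. No qualitative smoothness or Besov condition can therefore justify time--frequency water--filling, even up to a constant factor. A quantitative restriction, such as the small spread in \cite{FS,Hammerich}, is needed. We leave open how large the spread must be for a given accuracy in Theorem~\ref{thm:main}, and whether the symbols can also be kept pointwise nonnegative when $b\geq0$.

\end{document}
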